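# Hardness of Hint-LWE with Sums of Uniform Masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hint-LWE asks whether a Learning with Errors (LWE) instance stays hard after many noisy linear functions of its secret are published. Its tight reduction from LWE needs Gaussian masks. Side-channel-resistant signatures such as Raccoon and Plover use sums of uniform variables instead, and to our knowledge no comparable reduction was known for them.

We give one in the many-hint regime, for every number $T\ge4$ of summands. The Gaussian formula remains valid once the inverse variance of the mask is replaced by its Fisher information. Asymptotically, the mask need only be at most 6.8% wider than a Gaussian one, and the excess vanishes as $T$ grows. The reduction preserves the ring, rank, modulus and number of samples. For search problems it loses a constant factor and a negligible additive term. For pseudorandomness its loss is negligible whenever $T\to\infty$. We also treat sum-of-uniform secrets, and show that the Fisher information is optimal for decompositions of the posterior into Gaussians. The main tool is the uniform-plus-Gaussian noise from the ModelMix analysis of private learning.

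## 1 Introduction

A lattice signature without rejection sampling reveals a noisy linear function of the signing key. After many signatures, an observer holds a public key $Ax$ and hints $z=Hx+y$. Here $x\in\mathbb Z^D$ is the short secret-and-error vector, $H$ is a known integer matrix, and $y$ is a vector of masks. The width of the masks drives the modulus and the signature size.

For Gaussians the required width is well understood. Suppose that $x$ and $y$ have Gaussian parameters $\sigma_1$ and $\sigma_2$, and that $\|H\|^2\le S$. Kim, Lee, Seo and Song [2] proved that this problem is as hard as LWE without hints at parameter $\sigma$, where

$$\frac1{\sigma^2}=2\Big(\frac1{\sigma_1^2}+\frac S{\sigma_2^2}\Big),\tag{1}$$

provided that $\sigma$ exceeds a smoothing threshold. Their proof uses the fact that $x$ is still a discrete Gaussian given $z$.

Gaussian samplers, however, are costly to protect against side channels. Raccoon [3] and Plover [4] therefore draw each mask as a sum of uniform integers. Raccoon is analyzed with a smooth Rényi divergence, while Plover rests on a hint variant of Ring-LWE. This leaves two questions. First, *does a reduction like (1) hold for sums of uniforms?* Second, *which quantity should replace $1/\sigma_2^2$?* There are two obstacles:

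- The posterior of $x$ is no longer Gaussian. A central limit approximation leaves an inverse-polynomial error, which is too large for cryptography.
- A Rényi argument pays for the entire shift $\|Hx\|^2$, typically of order $D\sigma_1^2S$. Equation (1) pays only for $\sigma_1^2S$.

### 1.1 Our Strategy and Results

We start from ModelMix, due to Xiao, Wan and Devadas [1]. They combine wide uniform randomness with narrow Gaussian noise. The resulting density is almost exactly flat away from its edges, so significant privacy loss is rare. A composition is then governed by the mean and variance of the loss, although the worst case does not improve.

We turn this into a reduction. Flatness yields a coin that reads the secret only through a Gaussian measurement, yet whose bias is linear in the secret up to exponentially small error. Products of such coins reproduce the non-Gaussian part of a hint's likelihood. They are expensive but rarely needed, so their total cost is of lower order. We call the resulting sampler *HintMix*. Our results are as follows.

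**(a)** For any mask with a local polynomial expansion, the posterior of a Gaussian secret is close to an efficiently samplable mixture of wide discrete Gaussians (Theorem 3.1).

**(b)** For sums of $T\ge4$ uniforms and sufficiently many hints, (1) holds up to a factor $1+o(1)$, with $1/\sigma_2^2$ replaced by the Fisher information (Theorem 4.2). The secret may also be a sufficiently wide sum of uniforms (Corollary 4.1).

**(c)** No such decomposition can use a smaller quantity than the Fisher information (Theorem 4.3). In particular, the inverse variance is too small for every fixed $T$.

Section 2 fixes notation, Section 3 describes HintMix, and Section 4 gives the hardness results and their limits. The proofs are in the appendices.

### 1.2 Related Works

**Gaussian Hints:** The plan of simulating hints from a dummy secret, and then embedding the LWE challenge in the posterior, comes from [2]. Matrix versions such as [5, 6] also rely on an exactly Gaussian posterior.

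**Bounded Noise:** Rényi arguments [3, 7] handle non-Gaussian masks in search problems, and we compare with them in Example 4.1. LWE with uniform errors is hard when the number of samples is limited [9, 10]. Boudgoust, Jeudy, Tairi and Wen [8] prove hardness of Module-LWE for bounded distributions of sufficient entropy and apply it to leaky variants. Their framework covers more kinds of leakage than ours, but restricts the number of samples. Our reduction leaves $A$ untouched and retains the constant in (1).

**Simulation from Gaussians:** Lou, Bresler and Pananjady [11] simulate smooth location families from a Gaussian sample, at a polylogarithmic loss in signal-to-noise ratio. We need bounded masks of finite smoothness and a loss of $1+o(1)$. Several of our ingredients are classical: the quadratic expansion of a log-likelihood [13], linearization by uniform dither [14], and products of coins [15]. Revealing an extra noisy copy of the secret is also used in [12].

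## 2 Preliminaries

Throughout, $\ell\ge10+\ln D$ is an integer and $\sigma\ge\sqrt\ell/\pi$, so that $\sigma\ge1$. The symbol $\zeta$ denotes any quantity that is $O(De^{-\ell})$. Implicit constants are absolute, except in Appendix E. Running times count real-arithmetic operations and may be expected times.

**Discrete Gaussians:** For a positive definite *precision* matrix $P$, put $\|v\|_P^2=v^\top Pv$. Let $\mathcal D(c,P)$ be the law on $\mathbb Z^D$ proportional to $\exp(-\|x-c\|_P^2/2)$, and let $\mathcal D_\sigma=\mathcal D(0,I/\sigma^2)$. These laws can be sampled efficiently when $P\preceq I/\sigma^2$ [17]. The following facts are standard; see, for example, [16].

**Lemma 2.1.** *Let $P\preceq I/(2\sigma^2)$ and $r_0=2\sqrt{D+\ell}$.*

1. *If $x\sim\mathcal D(c,P)$, then $\Pr[\|x-c\|_P>r_0]\le2e^{-\ell}$.*
2. *If $x_0\sim\mathcal D_\sigma$ and $x_1\sim\mathcal D(c,(P^{-1}-\sigma^2I)^{-1})$ are independent, then $x_0+x_1$ is within statistical distance $\zeta$ of $\mathcal D(c,P)$.*

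*Proof.* See Appendix A. ∎

**LWE and Hints:** Let $A$ be a random, efficiently computable homomorphism from $\mathbb Z^D$ to a finite abelian group, and let $U$ be uniform in that group. Taking $A(s,e)=A's+e \bmod q$ in coefficient representation covers LWE, Ring-LWE and Module-LWE.

**Definition 2.1.** The problem $\mathrm{LWE}_\sigma$ is to distinguish $(A,Ax_0)$ from $(A,U)$, where $x_0\sim\mathcal D_\sigma$. The problem *Hint-LWE with mask $f$* is to distinguish $(A,Ax,z)$ from $(A,U,z)$, where $z=Hx+y$ and $y\sim f^{\otimes M}$. The search versions ask for $x_0$ and $x$, respectively.

The public matrix $H\in\mathbb Z^{M\times D}$ has rows $h_j$ with $\|h_j\|\le h$, and $H^\top H\preceq SI$. We treat it as fixed. A random $H$ that is independent of $(A,x,y)$ is handled by conditioning.

**Domination:** We compare distributions using one direction of the differential privacy inequality.

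**Definition 2.2.** Write $X\lesssim_{\Delta,\xi}Y$ if $\Pr[X\in E]\le e^\Delta\Pr[Y\in E]+\xi$ for every event $E$. The variable $Y$ may take an abort value $\bot$.

This relation is preserved by post-processing and by averaging. It implies statistical distance at most $e^\Delta-1+\xi$. Both parameters add over independent products, because the relation says that the minimum of $\mathrm{law}(X)$ and $e^\Delta\mathrm{law}(Y)$ has mass at least $1-\xi$.

**Theorem 2.1 (Matrix Chernoff Bound [18]).** *Let $X_j$ be independent $D\times D$ matrices with $0\preceq X_j\preceq\Theta I$, and let $m=\|\sum_j\mathbb EX_j\|$. For $s>0$,*

$$\Pr\Big[\big\|\textstyle\sum_jX_j\big\|>m+s\Big]\le D\exp\Big(-\dfrac{s^2}{(2m+s)\Theta}\Big).$$

*In particular, for $0<\epsilon\le1$ the norm exceeds $(1+\epsilon)m+3\Theta\ell/\epsilon$ with probability at most $De^{-\ell}$.*

**Sums of Uniforms:** Let $\mathrm{SU}(N,T)$ be the law of a sum of $T$ independent uniform elements of $\{0,\dots,N-1\}$. Centering it by a public integer changes nothing below. Let $g$ be the density of a sum of $T$ continuous uniforms on $[0,N]$. Its variance is $TN^2/12$, and we write its Fisher information as

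$$F=\int\frac{g'^2}{g}=\iota_T\cdot\frac{12}{TN^2}.$$

**Theorem 2.2 ([19, 20]).** *For i.i.d. variables of finite variance, the Fisher information of the standardized sum is nonincreasing in the number of terms. If it is ever finite, it tends to $1$.*

For $T=3$ and $N=1$, each outer piece of $g$ contributes $2$ to $F$. The middle piece contributes $-4+2\sqrt3\ln(2+\sqrt3)$. Since equality in the Cramér–Rao bound requires a Gaussian, for $T\ge3$ we have

$$1<\iota_T\le\iota_3=\tfrac{\sqrt3}2\ln(2+\sqrt3)<1.1406,\qquad \iota_T\to1.\tag{2}$$

Our general theorem uses only the following property of the mask.

**Assumption 2.1 (Local Expansion at Scale $W$).** There are a set $\mathcal G\subseteq\operatorname{supp}f$, a finite set $\mathcal Z\subset\mathbb Z$ and a number $\delta\ge0$. Each $z\in\mathcal G$ has a polynomial $p_z(u)=1+\sum_{k\ge1}b_k(z)u^k$ and a number $0<\kappa(z)\le1/(4W)$ with $|b_k(z)|\le\kappa(z)^k/k!$. For all integers $z,u$ with $|u|\le W/2$,

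$$\big|f(z-u)-\mathbf 1_{\mathcal G}(z)f(z)p_z(u)\big|\le\delta\,\mathbf 1_{\mathcal Z}(z).\tag{3}$$

These objects are efficiently computable, and both $f$ and the uniform law on $\mathcal Z$ are efficiently samplable.

Under this assumption, put $t=b_1^2-2b_2$ and $t_+=\max\{t,0\}$. Define

$$J=\sum_{z\in\mathcal G}f(z)t_+(z),\qquad K=\sum_{z\in\mathcal G}f(z)\kappa(z)^3,\qquad\delta_1=2\delta|\mathcal Z|+15e^{-\ell}.$$

## 3 HintMix

### 3.1 Intuition

A hint multiplies the density of $x$ by $f(z_j-u)$, where $u=\langle h_j,x\rangle$. If this factor were proportional to $e^{au-\theta u^2/2}$, the posterior would stay Gaussian and its precision would grow by $\theta h_jh_j^\top$. A *positive mixture* of such factors is just as useful, because we may also reveal which component was drawn.

The second-order expansion gives

$$p_z(u)=e^{b_1u-tu^2/2}\big(1+c_3u^3+c_4u^4+\cdots\big).\tag{4}$$

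The exponential costs $J$ on average. It remains to write the bracket as a positive mixture of small average cost. For this we take the sign of the ModelMix noise.

**Lemma 3.1 (Linear Coin).** *Let $\rho=W/\sqrt{8\ell}$. Let $v\sim\mathcal N(u,\rho^2)$ and $V\sim\mathcal U[-W,W]$ be independent, and put $m(u)=\mathbb E\operatorname{sign}(v+V)$. Then $|m(u)-u/W|\le e^{-\ell}$ for $|u|\le W/2$.*

*Proof.* See Appendix A. ∎

The product of $k$ independent coins equals $s\in\{\pm1\}$ with probability $(1+s\,m(u)^k)/2$. This probability is a positive mixture of Gaussian factors of precision $k/\rho^2$. It supplies the term $c_ku^k$ in (4), whichever sign $c_k$ has, and is needed with probability only about $|c_k|W^k$.

### 3.2 Algorithm and Observations

**Lemma 3.2 (One Hint).** *Under Assumption 2.1 with $\delta_1\le1$, there is a measure $\nu$ on triples $(z,a,\theta)\in\mathbb Z\times\mathbb R\times[0,9\ell^2/W^2]$ with the following properties. For every integer $|u|\le W/2$, let $Q_u=e^{au-\theta u^2/2}\,\nu$, and let $q_u$ be its $z$-marginal. Then:*

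1. *$f(z-u)\le e^{\delta_1}q_u(z)$ for every $z$.*
2. *The total mass $|Q_u|$ lies in $[e^{-\delta_1},e^{\delta_1}]$.*
3. *$\int\theta\,dQ_u\le\mu:=J+C_0\ell WK$, for an absolute constant $C_0$.*
4. *$Q_u/|Q_u|$ can be sampled efficiently.*

*Proof.* See Appendix A. ∎

---

**Algorithm 1: HintMix**

**Input:** prior $\mathcal D(c_0,P_0)$, matrix $H$, mask $f$, parameters $\sigma,\ell,W$, and slack $\eta\in(0,1]$.

1. Put $\tau=\eta/(12\sigma^2)$. Draw $x'\sim\mathcal D(c_0,P_0)$ and $w\sim\mathcal N(x',I/\tau)$.
2. Put $P_1=P_0+\tau I$ and $c_1=P_1^{-1}(P_0c_0+\tau w)$. Round $c_1$ to $\hat x\in\mathbb Z^D$.
3. Abort if $\|x'-\hat x\|>R':=168\,\sigma\sqrt{D+\ell}/\eta$.
4. For each $j$, put $u_j=\langle h_j,x'-\hat x\rangle$ and independently draw $(z_j,a_j,\theta_j)\sim Q_{u_j}/|Q_{u_j}|$.
5. Put
$$P=P_1+\sum_j\theta_jh_jh_j^\top,\qquad c=\hat x+P^{-1}\Big(P_1(c_1-\hat x)+\sum_ja_jh_j\Big).$$
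6. Abort unless $P\preceq I/(2\sigma^2)$.

**Output:** $z^*=(z_j)_j+H\hat x$, together with $c$ and $P$.

---

Steps 1 and 2 reveal a noisy copy of the secret. This spends a small part of the precision budget and makes $W$ independent of the width of the prior. The coins exist only inside the reduction, so the real scheme need not sample any Gaussian mask.

### 3.3 Decomposition Guarantee

**Theorem 3.1 (Gaussian Decomposition of the Posterior).** *Let $x\sim\mathcal D(c_0,P_0)$ with $P_0\preceq I/\sigma_1^2$. Suppose that $f$ satisfies Assumption 2.1 and that*

$$W\ge\frac{400\,h\sigma(\sqrt D+\ell^{3/2})}\eta,\qquad 2M\delta_1\le\frac\eta4,\qquad\frac1{\sigma^2}\ge2(1+\eta)\Big(\frac1{\sigma_1^2}+\mu S\Big).$$

*Run Algorithm 1 and draw $x^*\sim\mathcal D(c,P)$. Then*

$$(x,\,Hx+y)\ \lesssim_{2M\delta_1,\ \zeta}\ (x^*,z^*).$$

*Proof.* See Appendix B. ∎

The approximation error $\delta$ affects only the multiplicative parameter. The additive error is exponentially small even when the mask has only a few derivatives.

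## 4 Hardness Guarantees and Optimality

### 4.1 Reduction for Sums of Uniforms

**Theorem 4.1 (Expansion of the Mask).** *Let $4\le T\le W$ and $N\ge128TW$. Then $\mathrm{SU}(N,T)$ satisfies Assumption 2.1 with*

$$\delta=(100W/N)^T,\qquad|\mathcal Z|\le140\,TW,\qquad K=O(T^3/N^3),\qquad J\le F+O(TK).$$

*Proof.* See Appendix C. ∎

**Theorem 4.2 (Hardness of Hint-LWE with Bounded Masks).** *There is an absolute constant $C\ge128$ such that the following holds. Let $x\sim\mathcal D(c_0,P_0)$ with $P_0\preceq I/\sigma_1^2$. Let the mask be $\mathrm{SU}(N,T)$ with $T\ge4$, and let $\eta\in(0,1]$. Suppose that*

$$\frac1{\sigma^2}\ \ge\ 2(1+3\eta)\Big(\frac1{\sigma_1^2}+F\,S\Big).\tag{5}$$

*Put*

$$W=T+\frac{400\,h\sigma(\sqrt D+\ell^{3/2})}\eta,\qquad\Delta=600M\Big(TW\Big(\frac{100W}N\Big)^T+e^{-\ell}\Big),$$

*and assume the side conditions*

$$N\ge C\ell T^4W/\eta,\qquad\Delta\le\eta/4.\tag{6}$$

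*Then each algorithm $\mathcal A$ for Hint-LWE yields an algorithm $\mathcal B$ for $\mathrm{LWE}_\sigma$ with the same $A$. It calls $\mathcal A$ once, has polynomial overhead, and satisfies the following.*

1. *(Search.) If $\mathcal A$ finds $x$ with probability $p$, then $\mathcal B$ finds $x_0$ with probability at least $e^{-\Delta}(p-\zeta)$.*
2. *(Key replacement.) There is an efficiently samplable $z^*$, independent of $(A,U)$, such that*
$$\Pr[\mathcal A(A,Ax,z)=1]\le e^\Delta\big(\Pr[\mathcal A(A,U,z^*)=1]+\mathrm{Adv}(\mathcal B)\big)+\zeta.$$
3. *(Decision.) $\mathrm{Adv}(\mathcal A)\le\mathrm{Adv}(\mathcal B)+O(\Delta)+\zeta$.*

*Proof.* See Appendix D. ∎

Applied to a single hint in one dimension, Theorem 3.1 shows that a sum of uniforms is itself close to a mixture of discrete Gaussians. This removes the Gaussian assumption on the secret as well.

**Corollary 4.1.** *In Theorem 4.2, let the coordinates of $x$ instead be independent samples of $\mathrm{SU}(N_s,T_s)$ with $T_s\ge4$. For any $\sigma_1$ satisfying (5), put*

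$$W_s=T_s+400\sigma_1(1+\ell^{3/2}),\qquad\Delta_s=600\big(T_sW_s(100W_s/N_s)^{T_s}+e^{-\ell}\big).$$

*If $N_s\ge C\ell T_s^4W_s$ and $D\Delta_s\le1/4$, then all three conclusions hold with $\Delta+D\Delta_s$ in place of $\Delta$.*

*Proof.* See Appendix D. ∎

### 4.2 Optimality of the Fisher Information

**Theorem 4.3.** *Fix $T\ge4$ and $s,p>0$. Let $D=1$, let $H$ be the all-ones column, and let $x\sim\mathcal D_{\sigma_1}$. Let the mask be $\mathrm{SU}(N,T)$, where $M,\sigma_1,N\to\infty$ and $M\sigma_1^2/N^2\to s$.*

*Suppose that $(x,z)$ is within statistical distance $o(1)$ of a pair $(x^*,z^*)$. Suppose also that $x^*$, given $z^*$ and some side information, is a discrete Gaussian of precision at most $p/\sigma_1^2$. Then*

$$p\ \ge\ 1+\frac{12\,\iota_T\,s}T\ =\ \lim\ \sigma_1^2\Big(\frac1{\sigma_1^2}+FM\Big).$$

*Proof.* See Appendix E. ∎

Here $S=M$, so the bracket in (5) is the best possible bound on the posterior precision. The theorem concerns the decomposition on which both [2] and this paper rely. It does not exclude reductions of a different kind.

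### 4.3 Parameter Examples

**Example 4.1 (Mask width).** Take $\sigma_1=2\sigma$ and $\eta\to0$. Gaussian masks need $\sigma_2=2\sigma\sqrt S$ by (1). By (2) and (5), sums of uniforms need a standard deviation only $\sqrt{\iota_T}<1.068$ times as large.

A Rényi argument of order $\alpha$ pays a factor of about $\exp(\alpha F\|Hx\|^2/2)$ and raises the success probability to the power $1-1/\alpha$. To lose only $O(1)$ bits at security level $\lambda$, it needs a width of order $\sigma\sqrt{\lambda DS}$ when $H^\top H$ is comparable to $SI$. Theorem 4.2 saves the factor $\sqrt{\lambda D}$, at the price of a constant factor in the secret width.

**Example 4.2 (Many hints).** If the rows of $H$ are nonzero, then $S\ge M/D$, and (5) forces $N^2\ge24M/(TD)$. Once $N\ge100W$, the first term of $\Delta$ is therefore $O(D^2T^3W^5/M)$. Take $\ell\ge\ln(4800M/\eta)$. Then (6) follows from (5) as soon as $M$ exceeds a fixed polynomial in $D,\ell,T,W$ and $1/\eta$.

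**Example 4.3 (Negligible loss).** Let $\ell=\lambda$, and let $D,M,T,W$ be polynomial in $\lambda$. Parts 1 and 2 of Theorem 4.2 lose a factor below $1.3$ and an additive $2^{-\Omega(\lambda)}$, already for $T=4$. By (6) we have $100W/N\le1/\lambda$. The loss in part 3 is therefore negligible whenever $T\to\infty$, however slowly.

### 4.4 Scope of the Guarantees

For constant $T$ and polynomial $N$, the additive term in part 3 is only inverse-polynomial. The side conditions cost a polynomial factor when there are few hints, and Corollary 4.1 costs a polynomial factor in the secret width. The hint matrix may not depend on the public key. We have not optimized $C$, and we do not claim to certify the published parameter sets of Raccoon or Plover.

## 5 Conclusion and Prospects

With many hints, sums of uniform masks support the same reduction as Gaussian masks, and the Fisher information determines its cost. The coins that correct the Gaussian approximation are used rarely enough to leave the leading constant unchanged. Natural next steps are numerical bounds for deployed parameters and a negligible decision loss for constant $T$.

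## Appendix A. Proof of Lemmas 2.1, 3.1 and 3.2

**Lemma 2.1.** Let $\varphi_\Sigma$ be the centered normal density with covariance $\Sigma\succeq\sigma^2I/2$. By Poisson summation, for every $c$,

$$\Big|\sum_{x\in\mathbb Z^D}\varphi_\Sigma(x-c)-1\Big|\le\sum_{k\ne0}e^{-\pi^2\sigma^2\|k\|^2}\le(1+3e^{-\ell})^D-1\le4De^{-\ell}.\tag{7}$$

Applying (7) to $P^{-1}$ and $2P^{-1}$ gives $\mathbb E\exp(\|x-c\|_P^2/4)\le2\cdot2^{D/2}$. Markov's inequality proves part 1.

For part 2, let $\Sigma_0=\sigma^2I$ and $\Sigma_1=P^{-1}-\sigma^2I\succeq\sigma^2I$. Completing the square gives

$$\varphi_{\Sigma_0}(v)\,\varphi_{\Sigma_1}(x-v-c)=\varphi_{P^{-1}}(x-c)\,\varphi_{\Sigma_2}(v-c')$$

for some $c'$ independent of $v$, where $\Sigma_2=(\Sigma_0^{-1}+\Sigma_1^{-1})^{-1}\succeq\sigma^2I/2$. Sum over $v\in\mathbb Z^D$, and apply (7) to this sum and to the three normalizing constants. ∎

**Lemma 3.1.** Given $v$, the mean of the sign is $v/W$ clipped to $[-1,1]$. Since $W-|u|\ge\rho\sqrt{2\ell}$, a standard normal $\Gamma$ satisfies

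$$|m(u)-u/W|\le\frac\rho W\,\mathbb E\big(|\Gamma|-\sqrt{2\ell}\big)_+\le e^{-\ell}.\qquad∎$$

**Lemma 3.2.** Fix $z\in\mathcal G$ and suppress it from $b_k$, $t$ and $\kappa$.

*(1) The residual series.* We have $|b_1|\le\kappa$ and $|t|\le2\kappa^2$. The entire function $\Psi(u)=p_z(u)e^{-b_1u+tu^2/2}$ has the expansion $1+\sum_{k\ge3}c_ku^k$. On the complex circle $|u|=1/\kappa$ it is bounded by $e^3$, so Cauchy's estimate gives $|c_k|\le e^3\kappa^k$.

For $3\le k\le\ell$, write $c_kW^k=s_kw_k$ with $w_k\ge0$ and $s_k=\pm1$. Since $\kappa W\le1/4$,

$$\sum_{k=3}^\ell w_k\le\frac12,\qquad\sum_{k=3}^\ell kw_k\le90(\kappa W)^3.\tag{8}$$

Put $w_0=1-\sum_{k=3}^\ell w_k$, and define

$$\tilde\Psi(u)=w_0+\sum_{k=3}^\ell w_k\big(1+s_km(u)^k\big)\in\big[\tfrac12,\tfrac32\big],\qquad L_z(u)=e^{b_1u-tu^2/2}\,\tilde\Psi(u).$$

Let $|u|\le W/2$. Lemma 3.1 gives $|m(u)^k-(u/W)^k|\le ke^{-\ell}$, and the terms of $\Psi$ with $k>\ell$ total at most $3\cdot8^{-\ell}$. Hence $|\tilde\Psi(u)-\Psi(u)|\le5e^{-\ell}$. Also $|b_1u-tu^2/2|\le\min\{9/64,\kappa W\}$. It follows that

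$$|L_z(u)-p_z(u)|\le6e^{-\ell},\qquad0.4\le L_z(u)\le2,\qquad L_z(u)\le1+O(\kappa W).\tag{9}$$

*(2) Positivity.* Let $\pi_k(v)$ be the probability that $k$ coins have product $s_k$, given their Gaussian values $v=(v_1,\dots,v_k)$. It does not depend on $u$. For every real $u$,

$$1+s_km(u)^k=2\int\pi_k(v)\exp\Big(\frac{u\sum_iv_i}{\rho^2}-\frac{ku^2}{2\rho^2}\Big)\varphi_{\rho^2I}(v)\,dv.$$

Moreover $e^{b_1u-tu^2/2}=\mathbb E\,e^{a_0u-t_+u^2/2}$, where $a_0\sim\mathcal N(b_1,t_-)$ and $t_-=t_+-t$. Multiplying these identities yields

$$L_z(u)=\int e^{au-\theta u^2/2}\,d\nu_z(a,\theta)$$

for a positive measure $\nu_z$ that does not depend on $u$. On the component with $k$ coins,

$$a=a_0+\sum_{i\le k}\frac{v_i}{\rho^2},\qquad\theta=t_++\frac{8\ell k}{W^2}\le\frac{9\ell^2}{W^2}.$$

Define the slice of $\nu$ at $z$ to be $\mathbf 1_{\mathcal G}(z)f(z)\nu_z$, plus an atom of mass $\delta\mathbf 1_{\mathcal Z}(z)$ at $(a,\theta)=(0,0)$. Then

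$$q_u(z)=\mathbf 1_{\mathcal G}(z)f(z)L_z(u)+\delta\mathbf 1_{\mathcal Z}(z).$$

*(3) Mass and cost.* By (9), $p_z(u)\le(1+15e^{-\ell})L_z(u)$. Together with (3), this proves property 1. Summing over $z$ gives $|Q_u|\ge e^{-\delta_1}$. In the other direction, (3) and (9) give $|Q_u|\le1+2\delta|\mathcal Z|+6e^{-\ell}\le e^{\delta_1}$, which proves property 2.

At $z$, the component with $k$ coins has $Q_u$-mass $O(f(z)w_k)$. By (8), (9) and $t_+\le2\kappa^2$,

$$\int\theta\,dQ_u\le\sum_{z\in\mathcal G}f(z)\Big(t_+L_z(u)+O\Big(\frac\ell{W^2}\sum_kkw_k\Big)\Big)\le J+O(\ell WK).$$

This is property 3.

*(4) Sampling.* The function $q_u$ is computable and is at most $2f+\delta\mathbf 1_{\mathcal Z}$, so $z$ can be drawn by rejection sampling. Choose between the two summands of $q_u(z)$ in proportion to their values. For the second summand, output $a=\theta=0$.

For the first summand, draw $a_0\sim\mathcal N(b_1+t_-u,t_-)$ and repeat the following until acceptance. Propose $k$ with probability $w_k$. If $k=0$, accept with probability $1/2$. Otherwise toss $k$ coins and accept if their product is $s_k$. Each trial succeeds with probability $\tilde\Psi(u)/2\ge1/4$, and the accepted trial determines $(a,\theta)$ with the required law. ∎

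## Appendix B. Proof of Theorem 3.1

Generate $w\sim\mathcal N(x,I/\tau)$ in the real experiment too. It has the same law as in Algorithm 1, so it suffices to prove the claim for each fixed $w$. Given $w$, both $x$ and $x'$ have law $\mathcal D(c_1,P_1)$. Subtracting $\hat x$ from all secrets and $H\hat x$ from all hints, we may assume that $\hat x=0$ and $\|c_1\|\le\sqrt D/2$.

Put $\gamma=\sqrt{6/\eta}$ and $R=2\gamma\sigma r_0$. Then $\tau=1/(2\gamma^2\sigma^2)$ and $R'=7\gamma R$. Let $\mathcal B_0\subset\mathcal B_1$ be the sets of integer vectors of norm at most $R$ and $R'$, respectively.

We have $\tau I\preceq P_1\preceq I/(2\sigma^2)$ and $\sqrt2\gamma\sigma r_0+\sqrt D/2\le R$. Lemma 2.1 therefore gives

$$\Pr[x\notin\mathcal B_0]\le2e^{-\ell}.\tag{10}$$

Also $hR'\le W/2$, so Lemma 3.2 applies to $u_j=\langle h_j,x\rangle$ whenever $x\in\mathcal B_1$.

**(1) A measure with an exact posterior.** Write $\omega=(z_j,a_j,\theta_j)_{j\le M}$ and define

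$$\mathbf Q(x,d\omega)=\mathbf 1_{\mathcal B_1}(x)\;\mathcal D(c_1,P_1)(x)\prod_jQ_{u_j}(dz_j,da_j,d\theta_j).$$

Let $\mathbf P$ be the same measure with each $Q_{u_j}$ normalized. It is the law of $(x',\omega)$ in Algorithm 1, restricted to runs that pass Step 3. Lemma 3.2 and (10) give, for every event $E$,

$$\mathbf Q\le e^{M\delta_1}\mathbf P,\qquad\Pr[(x,Hx+y)\in E]\le e^{M\delta_1}\mathbf Q[(x,z)\in E]+2e^{-\ell}.\tag{11}$$

Each factor $Q_{u_j}$ depends on $x$ only through $\exp(a_ju_j-\theta_ju_j^2/2)$. Hence, under $\mathbf Q$, the law of $x$ given $\omega$ is exactly $G_\omega:=\mathcal D(c,P)$ conditioned on $\mathcal B_1$, with $c$ and $P$ as in Step 5.

**(2) The precision budget.** Under $\mathbf P$ and given $x$, the matrices $\theta_jh_jh_j^\top$ are independent and have norm at most $9\ell^2h^2/W^2$. The sum of their expectations is at most $e^{\delta_1}\mu S\,I$, and $\delta_1\le\eta/8$. Apply Theorem 2.1 with $\epsilon=\eta/8$. Except with probability $De^{-\ell}$,

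$$\Big\|\sum_j\theta_jh_jh_j^\top\Big\|\le e^{\eta/4}\mu S+\frac{216\,\ell^3h^2}{\eta W^2}\le\Big(1+\frac\eta3\Big)\mu S+\frac\eta{12\sigma^2}.$$

Since $(1+\eta/3)/(1+\eta)\le1-\eta/3$, this event implies

$$\|P\|\le\frac{1-\eta/3}{2\sigma^2}+\frac\eta{12\sigma^2}+\frac\eta{12\sigma^2}=\frac1{2\sigma^2}.$$

Call $\omega$ *good* if $\|P\|\le1/(2\sigma^2)$ and $G_\omega(\mathcal B_0)\ge G_\omega(\mathcal B_1)/2$. When the second condition fails, $x$ lies outside $\mathcal B_0$ with conditional probability above $1/2$. Such $\omega$ thus have $\mathbf Q$-mass at most $2\mathbf Q[x\notin\mathcal B_0]$. By (10) and (11), the set of all $\omega$ that are not good has $\mathbf Q$-mass $\zeta$.

**(3) Removing the conditioning.** We claim that $G_\omega(\mathcal B_1)\ge1-2e^{-\ell}$ for good $\omega$. Put $r_1=R/(\sqrt2\sigma)\ge r_0$. Since $\tau I\preceq P\preceq I/(2\sigma^2)$, every vector $v$ satisfies

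$$\|v\|\le R\ \Rightarrow\ \|v\|_P\le r_1,\qquad\|v\|_P\le7r_1\ \Rightarrow\ \|v\|\le R'.$$

Suppose that $\|c\|_P>5r_1$. Round the vector $5r_1c/\|c\|_P$ to $v\in\mathbb Z^D$. The rounding error has Euclidean norm at most $\sqrt D/2\le R$, and hence $P$-norm at most $r_1$. For every $x\in\mathcal B_0$,

$$3r_1\le\|x+v\|_P\le7r_1,\qquad\|x+v-c\|_P\le\|c\|_P-3r_1<\|x-c\|_P.$$

So $\mathcal B_0+v$ lies in $\mathcal B_1\setminus\mathcal B_0$ and has strictly more $G_\omega$-mass than $\mathcal B_0$. This contradicts goodness. Therefore $\|c\|_P\le5r_1$, and the claim follows from Lemma 2.1.

**(4) Conclusion.** Let $E_z=\{x:(x,z)\in E\}$. The preceding steps give

$$\mathbf Q[(x,z)\in E]\le\int_{\text{good}}G_\omega(E_z)\,d\mathbf Q+\zeta\le e^{M\delta_1}\int_{\text{good}}G_\omega(E_z)\,d\mathbf P+\zeta.$$

Step 6 does not abort on a good $\omega$, so the last integral is at most $\Pr[(x^*,z^*)\in E]$. Combining this with (11) proves the theorem. ∎

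## Appendix C. Proof of Theorem 4.1

Let $f_n$ be the mass function of $\mathrm{SU}(N,n)$, and let $f=f_T$. Each $f_n$ is symmetric and log-concave, so it is nondecreasing up to its midpoint $n(N-1)/2$. It can be computed by inclusion–exclusion. Put

$$\nabla f(z)=f(z)-f(z-1),\qquad r(z)=\min\{z,\ T(N-1)-z,\ N/4\}.$$

**Lemma C.1.** *If $r(z)\ge4T$ and $1\le k\le T-1$, then $|\nabla^kf(z)|\le(4T/r(z))^kf(z)$.*

*Proof.* The generating function of $f_n$ is $\big((1-X^N)/(N(1-X))\big)^n$. Differentiating it and comparing coefficients gives

$$nNf_{n+1}(y)=(y+n)f_n(y)+\big(n(N-1)-(y-N)\big)f_n(y-N).$$

The last term is nonnegative. Iterating, for $y\ge1$,

$$f_{T-k}(y)\le(TN/y)^kf(y).\tag{12}$$

The generating function also gives

$$\nabla^kf(z)=N^{-k}\sum_{j=0}^k(-1)^j\binom kjf_{T-k}(z-jN).\tag{13}$$

First let $z\le T(N-1)/2$. Every value of $f_{T-k}$ in (13) is at most $f_{T-k}(y_0)$, where

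$$y_0=\min\{z,\lfloor(T-k)(N-1)/2\rfloor\}\in[r(z),z].$$

By (12) and monotonicity,

$$|\nabla^kf(z)|\le(2T/r(z))^kf(y_0)\le(2T/r(z))^kf(z).\tag{14}$$

Taking $k=1$ shows that $f(y)\le2f(y-1)$ whenever $y$ is in the left half and $r(y)\ge4T$.

Now let $z$ be in the right half, and put $z'=T(N-1)-z$. After reflecting $f_{T-k}$, every argument in (13) is at most $z'+k$. The first inequality in (14) then holds with $y_0=\min\{z'+k,\lfloor(T-k)(N-1)/2\rfloor\}$. Finally, $f(y_0)\le2^kf(z')=2^kf(z)$ by the preceding observation and monotonicity. ∎

**(1) The polynomials.** Let $\mathcal G=\{z:r(z)\ge32TW\}$. For $z\in\mathcal G$, put

$$\kappa(z)=\frac{8T}{r(z)}\le\frac1{4W},\qquad d_k=\frac{\nabla^kf(z)}{f(z)},\qquad p_z(u)=\sum_{k=0}^{T-1}(-1)^kd_k\binom uk.$$

Lemma C.1 gives $|d_k|\le(\kappa/2)^k$. The absolute values of the coefficients of $\binom uk$ are the coefficients of $\binom{u+k-1}k$. So the coefficients of $p_z$ are dominated by those of

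$$\sum_{k\ge0}(\kappa/2)^k\binom{u+k-1}k=(1-\kappa/2)^{-u},$$

and hence by those of $e^{\kappa u}$. This proves $|b_k|\le\kappa^k/k!$.

**(2) The error.** Let $\mathcal Z$ consist of the integers within $33TW$ of $\{0,TN\}$, together with those within $W$ of $\{N,\dots,(T-1)N\}$. Then $|\mathcal Z|\le140TW$. Fix an integer $|u|\le W/2$.

If $z\notin\mathcal G$ and $f(z-u)>0$, then $z\in\mathcal Z$. By symmetry,

$$f(z-u)\le\Pr_{y\sim f}[y\le33TW]\le N^{-T}\binom{\lfloor33TW\rfloor+T}T\le\Big(\frac{100W}N\Big)^T.$$

For $z\in\mathcal G$, let $X=1-\nabla$ be the shift operator, so that $f(z-u)=X^uf(z)$. Write

$$X^u-\sum_{k<n}\binom uk(X-1)^k=\mathcal R_{u,n}(X)\,(X-1)^n.$$

We have $\mathcal R_{u,0}=X^u$. For $n\ge1$ we have $\mathcal R_{0,n}=0$, and Pascal's rule gives $\mathcal R_{u+1,n}-\mathcal R_{u,n}=\mathcal R_{u,n-1}$. By induction, $\mathcal R_{u,n}$ is a signed sum of at most $(W/2)^n$ monomials $X^i$ with $|i|\le W/2$.

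The function $\nabla^Tf$ is supported on $\{0,N,\dots,TN\}$ and is bounded by $(2/N)^T$. So the error in (3) vanishes outside $\mathcal Z$ and is at most $(W/N)^T$.

**(3) The bound on $K$.** For $1\le z<N$,

$$f(z)=N^{-T}\binom{z+T-1}{T-1}\le\frac{(z+1)^{T-1}}{N^T}\le\frac{(z+1)^3}{N^4},$$

where the last step uses $T\ge4$. Hence

$$K\le(8T)^3\Big(\frac{64}{N^3}+2\sum_{1\le z\le N/4}\frac{f(z)}{z^3}\Big)=O(T^3/N^3).$$

**(4) The bound on $J$.** Fix $z\in\mathcal G$. Reading off the first two coefficients of $p_z$ gives $b_1=-d_1+O(\kappa^2)$ and $2b_2=d_2+O(\kappa^3)$. Thus

$$t=d_1^2-d_2+O(\kappa^3).\tag{15}$$

Let $g_n$ be the density of a sum of $n$ uniforms on $[0,1]$. It satisfies $\sum_ig_n(y-i)=1$ and $g_n'(y)=g_{n-1}(y)-g_{n-1}(y-1)$. A uniform on $[0,N]$ is a discrete uniform plus an independent uniform on $[0,1]$. Therefore

$$g^{(k)}(y)=\sum_i\nabla^kf(i)\,g_{T-k}(y-i)\qquad(k=0,1,2).$$

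For $y\in(z,z+1)$, the right side is a convex combination of the values $\nabla^kf(i)$ with $z-T<i\le z$.

For these $i$ we have $r(i)\ge r(z)/2$, so Lemma C.1 gives $|\nabla^{k+1}f(i)|\le\kappa^{k+1}f(i)$. Since $T\kappa\le1/4$, it also gives $f(i)\le(1+\kappa)^Tf(z)\le2f(z)$. Telescoping,

$$|g^{(k)}(y)-f(z)d_k|\le2T\kappa^{k+1}f(z).$$

For $k=0$ the error is at most $f(z)/2$. Combining these three estimates with (15),

$$f(z)\,t(z)=\Big(\frac{g'^2}g-g''\Big)(y)+O\big(T\kappa^3f(z)\big).$$

The function $g'^2/g-g''$ is nonnegative because $g$ is log-concave. The right side, with the error taken in absolute value, therefore also bounds $f(z)t_+(z)$. Integrate over $y\in(z,z+1)$ and sum over $z\in\mathcal G$. Since $\int g''=0$, we obtain $J\le F+O(TK)$. ∎

## Appendix D. Proof of Theorem 4.2 and Corollary 4.1

**Theorem 4.2.** By (6), Theorem 4.1 applies. It gives $2M\delta_1\le\Delta\le\eta/4$ and

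$$\mu\le F+O(\ell WT^3/N^3).$$

Since $F\ge12/(TN^2)$, a large enough $C$ in (6) ensures that $\mu\le(1+\eta)F$. As $(1+\eta)^2\le1+3\eta$, condition (5) implies the remaining hypothesis of Theorem 3.1.

On input $(A,b)$, the algorithm $\mathcal B$ runs HintMix to obtain $(z^*,c,P)$. It draws $x_1\sim\mathcal D(c,(P^{-1}-\sigma^2I)^{-1})$ and calls $\mathcal A$ on $(A,\,b+Ax_1,\,z^*)$. An abort counts as output $0$.

If $b=Ax_0$, then Theorem 3.1 and Lemma 2.1 give

$$(A,x,z)\ \lesssim_{\Delta,\zeta}\ (A,\,x_0+x_1,\,z^*).\tag{16}$$

Subtracting $x_1$ from the answer of a search algorithm proves part 1.

If $b$ is uniform, then $b+Ax_1$ is uniform and independent of $(A,z^*)$. So $\mathcal B$ accepts with probability $\Pr[\mathcal A(A,U,z^*)=1]$. Together with (16), this proves part 2.

By (16), in each of the two cases the input to $\mathcal A$ is within statistical distance $e^\Delta-1+\zeta$ of the corresponding Hint-LWE distribution. This proves part 3. ∎

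**Corollary 4.1.** Consider the auxiliary instance with $D=M=1$, $H=(1)$, $\eta=1$, mask $\mathrm{SU}(N_s,T_s)$, prior $\mathcal D_{4\sigma_1}$, and target width $\sigma_1\ge\sigma$. Its Fisher information is at most $4/N_s^2\le1/(16\sigma_1^2)$, so (5) holds. The side conditions hold by assumption.

As above, Theorem 3.1 applies. Subtracting the secret from the hint gives

$$y\ \lesssim_{\Delta_s,\ O(e^{-\ell})}\ z^*-x^*,\qquad y\sim\mathrm{SU}(N_s,T_s).$$

Given the output of HintMix, $z^*-x^*$ is a discrete Gaussian with known center and known precision at most $1/(2\sigma_1^2)$.

Run this auxiliary sampler independently for each of the $D$ coordinates. The secret is then dominated, with parameters $(D\Delta_s,\zeta)$, by an efficiently samplable mixture of laws $\mathcal D(c_0,P_0)$ with $P_0\preceq I/\sigma_1^2$. The reduction draws a component and proceeds as before. Thus (16) holds with $\Delta+D\Delta_s$, and the three conclusions follow. ∎

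## Appendix E. Proof of Theorem 4.3

Let $Y$ have the density $g_T$ from Appendix C, whose Fisher information is $F_1=12\iota_T/T$. For a smooth, compactly supported $\psi$, put

$$\beta=\mathbb E\psi'(Y)=\mathbb E\big[\psi(Y)\,(-g_T'/g_T)(Y)\big],\qquad v=\operatorname{Var}\psi(Y).$$

Approximating $-g_T'/g_T$ by $\psi$ in $L^2(g_T)$ makes $\beta^2/v$ arbitrarily close to $F_1$. Fix such a $\psi$, and define the statistic

$$V(z)=M^{-1/2}\sum_j\big(\psi(z_j/N)-\mathbb E\psi(y_1/N)\big).$$

Since $z_j=x+y_j$, Taylor's theorem gives

$$V(z)=V(y)+\frac{x\sqrt M}N\cdot\frac1M\sum_j\psi'(y_j/N)+O\Big(\frac{\sqrt M\,x^2}{N^2}\Big).$$

The last term tends to zero in probability, and $y_1/N$ converges in distribution to $Y$. By the central limit theorem and the law of large numbers for bounded triangular arrays,

$$\big(x/\sigma_1,\ V(z)\big)\ \Rightarrow\ \big(\Gamma_1,\ \beta\sqrt s\,\Gamma_1+\sqrt v\,\Gamma_2\big),$$

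where $\Gamma_1$ and $\Gamma_2$ are independent standard normals.

Let $b=\beta\sqrt s/(v+s\beta^2)$. Then $x/\sigma_1-bV(z)$ converges to a centered normal of variance $1/(1+s\beta^2/v)$. Hence

$$\Pr\big[|x-\sigma_1bV(z)|\le\sigma_1\big]\ \to\ \Pr\Big[|\Gamma_1|\le\sqrt{1+s\beta^2/v}\Big].$$

The same limit holds for $(x^*,z^*)$.

On the other hand, condition on $z^*$ and the side information. The event then asks $x^*$ to lie in a fixed interval of length $2\sigma_1$. A discrete Gaussian of precision at most $p/\sigma_1^2$ gives any such interval mass at most $\Pr[|\Gamma_1|\le\sqrt p]+O(\sqrt p/\sigma_1)$, by comparing sums of its unimodal density with integrals. Therefore $p\ge1+s\beta^2/v$. Letting $\beta^2/v\to F_1$ completes the proof. ∎
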